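# Rates of Everywhere Dense Convergence for Parallel Characteristical Algorithms with Local Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel characteristical algorithms are considered in which the characteristic of a subinterval and its next trial point are fixed functions of its two ends and of the two objective values there. The characteristics are assumed to be positive and to vanish with the length, which gives convergence for every continuous function. Attainable rates are determined for a bounded number of processors and for functions growing like $|x-x^*|^\gamma$ away from the minimizer, where scanning has error of order $n^{-\gamma}$ after $n$ trials. For monotone characteristics, and for continuous characteristics with bisection, the error $O(n^{-\gamma}/G(n))$ with $G$ nondecreasing and slowly varying is attainable if and only if $\sum 1/(nG(n))$ diverges. Without these restrictions, one algorithm attains $O(n^{-\gamma-\eta})$ with $\eta>0$ depending on the function, but none does so with a fixed $\eta$. For monotone bisection algorithms the series criterion is extended to multidimensional problems reduced by the Hilbert curve.

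**Key words:** global optimization, parallel computations, characteristical algorithms, rate of convergence.

## 1. Introduction

In this paper we study how fast a parallel characteristical algorithm can approach the global minimum of a function $\phi(x)$, $x\in[0,1]$, if it must converge for every continuous function and never revises a characteristic. These two requirements come from different parts of the theory of Grishagin, Sergeyev and Strongin [7]. Their Theorem 2 gives everywhere dense convergence, which needs no Lipschitz constant. Their analysis of redundant trials assumes, in conditions (5.9) and (5.10), that the decision rules depend only on the data at the ends of one subinterval. We call such rules *local*.

An algorithm with both properties is attractive for parallel computation. It has no redundant trials, and a processor can evaluate the characteristics of the subintervals it creates without consulting the others. However, the only example in [7] with both properties is the scanning method, which ignores the objective function. Can anything faster be done?

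Each requirement alone permits fast convergence. The method of Piyavskii [13] is local and converges geometrically at a sharp minimum [2], but it needs a bound on the Lipschitz constant. Without such global information dense trials are unavoidable [16]. Fast methods of the dense kind are known, but they are not local. The descendants of Kushner's method [9] analysed in [3, 4] recompute characteristics using the best value found. The methods of [11] and [1] treat the depths of a tree of cells separately. On the functions considered below their errors are $\exp(-c\sqrt n)$ and $\exp(-cn/\log n)$, respectively. The general theories [7, 12, 14] give conditions of convergence, and I know of no bound on the rate of arbitrary local algorithms of the dense kind. The nearest negative result appears to be [6], on stochastic bandits: a class of index policies deprived of global information cannot have logarithmic regret on all instances.

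We answer the question for a bounded number of processors and a minimum of order $\gamma$. If the characteristic is monotone, or is continuous and used with bisection, then scanning can be improved by a slowly varying factor $G(n)$ exactly when $\sum 1/(nG(n))=\infty$. Thus a gain of $\log n$ is possible, and a gain of $(\log n)^{1.01}$ is not. An arbitrary local algorithm can do more, because it can record information in the positions of its trials. This gains a power of $n$ on each function, but no fixed power on all of them.

Section 2 defines the algorithms and gives examples. The series criterion is proved in Section 3 and is carried over to the multidimensional case in Section 4. Section 5 deals with arbitrary local rules, and Section 6 contains concluding remarks.

## 2. Local Characteristical Algorithms

A *local algorithm* is specified by two real functions $\Psi$ and $S$ of $(u,v,z,z')$, where $0\le u<v\le1$ and $z,z'\in\mathbb R$. For some constant $0<\kappa\le 1/2$ we require

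$$\min\{S-u,\ v-S\}\ge\kappa(v-u). \tag{2.1}$$

Given a continuous function $\phi$, an interval $I=[u,v]$ has the *characteristic* $R(I)$ and the *division point* $s(I)$, where

$$R(I)=\Psi(u,v,\phi(u),\phi(v)),\qquad s(I)=S(u,v,\phi(u),\phi(v)).$$

Trials are performed as follows:

(1) the first two trials are made at $0$ and $1$;

(2) at the $Q$-th iteration the preceding trials divide $[0,1]$ into $\tau$ intervals, the *current partition*, and $p(Q)$ of them with the greatest characteristics are chosen, where $1\le p(Q)\le\min\{P,\tau\}$;

(3) each chosen interval $I$ is divided by a trial at $s(I)$.

The bound $P$ on the number of processors is fixed. All estimates below hold for every choice of the numbers $p(Q)$ and every resolution of ties. Trials $x^1,x^2,\dots$ are numbered in the order of the iterations, and the *error* is

$$E_n=\min_{i\le n}\phi(x^i)-\phi^*,\qquad \phi^*=\min\phi .$$

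The algorithm is of *dense type* if $\Psi>0$ and, for every continuous $\phi$,

$$\sup\{R(I):|I|\le\delta\}\to0\quad\text{as }\delta\to0. \tag{2.2}$$

These are conditions (3.3) and (3.4) of [7] with $\mu=\alpha=c=0$, positivity being required for all data.

Repeated division of $[0,1]$ at the points $s(I)$ generates a binary tree of closed intervals, called *nodes*. A node of depth $d$ has length between $\kappa^d$ and $(1-\kappa)^d$. A *branch* is a sequence $[0,1]=J_0\supset J_1\supset\cdots$ in which each node is a child of the preceding one. A *side node* of $J$ is a sibling of $J$ or of an ancestor of $J$. Changing $\phi$ in the interior of $J$ does not affect $J$, $R(J)$, the side nodes of $J$, their descendants or the characteristics of these.

For an algorithm of dense type, only finitely many nodes have characteristics above a given positive number. Hence every node is eventually divided. The set of trials is therefore dense and independent of $p(Q)$, so the parallelization is nonredundant in the sense of [7].

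We call the algorithm *monotone* if

$$\Psi(u_1,v_1,z_1,z_1')\ge\Psi(u_2,v_2,z_2,z_2')\quad\text{whenever}\quad v_1-u_1\ge v_2-u_2,\ \ \max\{z_1,z_1'\}\le\min\{z_2,z_2'\}.$$

Such an algorithm never prefers a shorter interval with higher values. A *bisection algorithm* has $S=(u+v)/2$. We call the algorithm *regular* if it is monotone, or if it is a bisection algorithm with continuous $\Psi$.

For $\gamma>0$, let $F_\gamma$ be the class of continuous functions for which there are $x^*\in[0,1]$ and $A\ge1$ such that

$$A^{-1}|x-x^*|^\gamma\le\phi(x)-\phi^*\le A|x-x^*|^\gamma,\qquad x\in[0,1]. \tag{2.3}$$

Constants in $O(\cdot)$ may depend on $\phi$, on $P$ and on the algorithm.

EXAMPLE 1. *The scanning method.* This is the bisection algorithm with $\Psi=v-u$. It is regular and of dense type. Its error on $F_\gamma$ is $O(n^{-\gamma})$, and this order is exact for $|x-1/3|^\gamma$.

EXAMPLE 2. *The broken lines method.* Its characteristic $m(v-u)/2-(z+z')/2$ is local and monotone, but not of dense type.

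EXAMPLE 3. *Weighted scanning.* The bisection algorithm with

$$\Psi=\frac{\exp(-\min\{z,z'\})}{1-\ln(v-u)}$$

is regular and of dense type. Theorem 1 will show that its error on $F_\gamma$ is $O(n^{-\gamma}/\ln n)$.

The following lemma contains all that we need about parallel execution.

LEMMA 1. *Consider a local algorithm of dense type.*

*(a) Let $(J_i)$ be a branch, and let $n_k$ be the number of trials made by the end of the iteration that divides $J_k$. If $R(J_i)\ge t>0$ for all $i\le k$, then*

$$n_k\le2+P(k+1)+\operatorname{card}\{\text{nodes } I: R(I)\ge t\}.$$

*(b) Let $B_1,\dots,B_P$ be distinct side nodes of a node $J$. At the start of the iteration that divides $J$, some $B_j$ is a union of intervals of the current partition whose characteristics do not exceed $R(J)$.*

*Proof.* (a) Until $J_k$ is divided, the current partition contains some $J_i$ with $i\le k$. There are $k+1$ iterations in which this interval is chosen. In the other iterations every chosen interval has characteristic at least $t$.

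(b) The $B_j$ have disjoint interiors, and each is a union of current intervals. Since $J$ is chosen, at most $P-1$ current intervals have a greater characteristic. ■

## 3. Convergence Rates of Regular Algorithms

A *gain function* is a nondecreasing function $G:[1,\infty)\to[1,\infty)$ with $G(2t)/G(t)\to1$ as $t\to\infty$. The rates of regular algorithms are governed by the series

$$\sum_{n\ge1}\frac1{nG(n)}. \tag{3.1}$$

Given $G$, consider the bisection algorithm with

$$\Psi=\exp\bigl(-W(v-u)-\min\{z,z'\}\bigr),\qquad W(\Delta)=\int_1^{1/\Delta}\frac{dt}{tG(t)}. \tag{3.2}$$

It is monotone and its characteristic is continuous. Example 3 is the case $G(t)=1+\ln t$.

THEOREM 1. *Let $G$ be a gain function for which (3.1) diverges. Then algorithm (3.2) is of dense type. Suppose that a continuous function $\phi$ satisfies, for some $A,\gamma>0$ and some minimizer $x^*$, the conditions:*

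*(i) $\phi(x)-\phi^*\le A|x-x^*|^\gamma$ on $[0,1]$;*

*(ii) for all $j\ge0$ and $\delta\ge0$, at most $A(1+2^j\delta^{1/\gamma})$ dyadic intervals of length $2^{-j}$ have an end at which $\phi\le\phi^*+\delta$.*

*Then $E_n=O(n^{-\gamma}/G(n))$. In particular, this holds for every $\gamma>0$ and every $\phi\in F_\gamma$.*

*Proof.* Divergence of (3.1) means that $W(\Delta)\to\infty$ as $\Delta\to0$, which gives (2.2). Conditions (i) and (ii) follow from (2.3) after enlarging $A$. Put $W_j=W(2^{-j})$, so that

$$\frac{\ln2}{G(2^{j+1})}\le W_{j+1}-W_j\le\frac1{G(2^j)}. \tag{3.3}$$

The algorithm chooses the intervals $I=[u,v]$ with the least values of

$$F(I)=W(|I|)+\min\{\phi(u),\phi(v)\}-\phi^*.$$

Let $(J_i)$ be a branch containing $x^*$. Since $G(2^i)=2^{o(i)}$, condition (i) and (3.3) give $F(J_i)\le W_i+A2^{-\gamma i}\le W_{i+1}$ for large $i$. As $W_k\to\infty$, for large $k$ we have $F(J_i)\le W_{k+1}$ for all $i\le k$.

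A node of length $2^{-j}$ with $F\le W_{k+1}$ has $j\le k+1$. By (3.3), it has an end at which $\phi-\phi^*\le(k+1-j)/G(2^j)$. Put $V_j=2^jG(2^j)^{-1/\gamma}$. Lemma 1(a) and condition (ii) give

$$n_k\le2+P(k+1)+A\sum_{j=0}^{k+1}\bigl(1+(k+1-j)^{1/\gamma}V_j\bigr).$$

Since $V_{j+1}/V_j\to2$, we have $V_j\le C(2/3)^{k-j}V_k$ for $j\le k$. Therefore $n_k=O(V_k)$.

For large $n$, choose $k$ with $n_{k-1}\le n<n_k$. The ends of $J_k$ are among the first $n$ trials, so $E_n\le A2^{-\gamma k}$. The bound $n=O(V_k)$ gives both $2^{-\gamma k}=O(n^{-\gamma}/G(2^k))$ and $n=O(2^k)$. The latter implies $G(n)=O(G(2^k))$, and the estimate follows. ■

For the converse we find a level $c$ at which the algorithm prefers all longer intervals of slightly higher level. The argument is a variant of Borel's growth lemma (see [8]). Write $\psi(I,z)=\Psi(u,v,z,z)$ for $I=[u,v]$.

LEMMA 2. *Consider a regular algorithm of dense type. Let $D$ be a dyadic interval, let $b\in\mathbb R$ and $h>0$, and let $w_k>0$ satisfy $\sum w_k<\infty$. Then for arbitrarily large $k$ there are a dyadic interval $I_0\subset D$ of length $2^{-k}$ and a number $c\in[b,b+h]$ such that*

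$$\psi(I,z)>\psi(I_0,c)\quad\text{for all dyadic }I\subset D\text{ with }|I|>2^{-k}\text{ and all }z\in[c,c+w_k]. \tag{3.4}$$

*Proof.* Take any $K$ with $2^{-K}\le|D|$ and $\sum_{k>K}w_k\le h$. Let $t$ be the infimum of $\psi(I,z)$ over dyadic $I\subset D$ with $|I|\ge2^{-K}$ and over $z\in[b,b+h]$. By monotonicity or continuity, $t>0$.

Applying (2.2) to a constant function, choose a dyadic $I_0\subset D$ with $\psi(I_0,b)<t$, and put $c=b$. Its length $2^{-k}$ has $k>K$. As long as (3.4) fails, replace $(I_0,c)$ by a pair $(I,z)$ that violates it.

Each replacement decreases $k$, does not increase $\psi(I_0,c)$, and raises $c$ by at most $w_k$. By induction, $c$ stays in $[b,b+h]$, and the inequality $\psi(I_0,c)<t$ then keeps $k>K$. So the process stops at a pair satisfying (3.4) with $k>K$. ■

THEOREM 2. *Let $G:[1,\infty)\to[1,\infty)$ be nondecreasing, and let (3.1) converge. For every regular algorithm of dense type, every $P$ and every $\gamma>0$, there is $\phi\in F_\gamma$ such that*

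$$\limsup_{n\to\infty}n^\gamma G(n)E_n=\infty. \tag{3.5}$$

*If $\gamma\ge1$, the function $\phi$ can be taken Lipschitz.*

*Proof.* Convergence of (3.1) implies $\sum_k1/G(2^{k/3})<\infty$. We can therefore fix numbers $\rho_k$ with

$$\rho_k\ge2^{-k/2},\qquad\sum_k\rho_k^\gamma<\infty,\qquad\rho_k^\gamma G(2^{k/3})\to\infty. \tag{3.6}$$

We construct nested nodes $H_i$ of lengths $d_i$, together with numbers $c_i$. At stage $i$ the function $\phi$ is defined and continuous outside the interior of $H_i$, and its values at the ends of $H_i$ belong to $[c_i,c_i+d_i^\gamma]$. Initially $H_0=[0,1]$ and $\phi(0)=\phi(1)=c_0=0$.

1\. *Choice of the next level.* Choose a dyadic interval $D$ in the interior of the middle fifth of $H_i$. Apply Lemma 2 with $b=c_i-2d_i^\gamma$, $h=d_i^\gamma$ and $w_k=\rho_k^\gamma$. It gives $k$, $I_0$ and $c$, where $k$ is taken large enough for the requirements below. Put $c_{i+1}=c$.

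Let $M$ be the middle half of $H_i$. We shall select a node $J=H_{i+1}$ in the middle fifth of $H_i$ and set

$$\phi(x)=c+m(x)^\gamma,\qquad x\in M\setminus\operatorname{int}J,$$

for a suitable function $m$. On the two outer quarters of $H_i$, $\phi$ is defined by linear interpolation.

Once $J$ is selected, let $U$ be its largest ancestor of length at most $\rho_k$. In both cases below $\kappa2^{-k}<|J|\le2^{-k}$. Hence, for large $k$, we have $U\subset M$ and $|U|>\kappa\rho_k$, and $J$ lies more than $3P$ generations below $U$.

2\. *The monotone case.* Let $x_0$ be the midpoint of $I_0$. Put $m(x)=|x-x_0|$, provisionally on all of $M$. In the tree of the resulting function take a branch containing $x_0$. Let $J$ be its first node of length at most $2^{-k}$, and discard the values of $\phi$ in $\operatorname{int}J$. Monotonicity gives $R(J)\le\psi(I_0,c)$. Let $B_1,\dots,B_P$ be the side nodes of $J$ in the first $P$ generations below $U$.

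3\. *The bisection case.* Put $J=I_0$. For large $k$ we have $U\subset D$, since both intervals are dyadic and contain $J$. Group the side nodes of $J$ in the first $3P$ generations below $U$ into $P$ consecutive triples. Two members of the $j$-th triple lie on the same side of $J$. Call the earlier one $B_j$ and the later one $B_j'$. Then $B_j'$ lies between $B_j$ and $J$, and $|B_j'|\ge|B_j|/4$.

Let $m(x)$ be the measure of the part of the segment from $x$ to $J$ that is not covered by $B_1,\dots,B_P$. Then $m$ is constant on each $B_j$ and vanishes at the ends of $J$, so $R(J)=\psi(I_0,c)$. A segment from $x$ to $J$ that meets $B_j$ contains $B_j'$. Hence its covered part is at most four times its uncovered part.

4\. *The delay in dividing $J$.* In both cases $m$ has Lipschitz constant $1$, and

$$\tfrac15\operatorname{dist}(x,J)\le m(x)\le\operatorname{dist}(x,J)+|J|. \tag{3.7}$$

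In particular, the values at the ends of $J$ lie in $[c,c+|J|^\gamma]$, as the induction requires. Moreover, $|B_j|\ge\kappa^{3P+1}\rho_k$, and $c\le\phi\le c+w_k$ on $B_j$.

Every node $I\subset B_j$ with $|I|\ge2^{1-k}$ satisfies $R(I)>R(J)$. In the bisection case this is (3.4), because $\phi$ is constant on $I$. In the monotone case let $I_1\subset D$ be a dyadic interval of length $2^{1-k}$. Then $R(I)\ge\psi(I_1,c+w_k)>\psi(I_0,c)\ge R(J)$.

By Lemma 1(b), before $J$ is divided some $B_j$ has been cut into intervals shorter than $2^{1-k}$. Hence, however $\phi$ is continued, none of the first

$$\nu_i=\lceil\kappa^{3P+1}\rho_k2^{k-1}\rceil \tag{3.8}$$

trials lies in $\operatorname{int}J$. By (3.6), $k$ can be taken so large that $\nu_i\ge2^{k/3}$, $\nu_i\ge i$ and

$$\nu_i^\gamma G(\nu_i)\,d_{i+1}^\gamma\ge(\kappa^{3P+2}/2)^\gamma\rho_k^\gamma G(2^{k/3})\ge i. \tag{3.9}$$

5\. *The limit function.* Let $x^*$ be the common point of the $H_i$, and put $\phi(x^*)=\lim c_i$. In this step $\asymp$ denotes two-sided bounds with constants depending only on $\gamma$. Since $d_{i+1}\le d_i/5$ and $d_i^\gamma\le c_i-c_{i+1}\le2d_i^\gamma$, we have $c_i-\phi(x^*)\asymp d_i^\gamma$.

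The point $x^*$ lies in the middle fifth of every $H_i$. For $x\in H_i\setminus\operatorname{int}H_{i+1}$ it follows that

$$|x-x^*|\asymp\operatorname{dist}(x,H_{i+1})+d_{i+1}.$$

On the middle half of $H_i$, (3.7) now gives $\phi(x)-\phi(x^*)\asymp|x-x^*|^\gamma$. On the outer quarters both sides are of order $d_i^\gamma$. Thus $\phi\in F_\gamma$. If $\gamma\ge1$, the slopes on $H_i\setminus\operatorname{int}H_{i+1}$ are $O(d_i^{\gamma-1})$, so $\phi$ is Lipschitz.

Finally, the first $\nu_i$ trials are at distance at least $2d_{i+1}/5$ from $x^*$. Hence $E_{\nu_i}$ is at least a constant multiple of $d_{i+1}^\gamma$, and (3.9) gives (3.5). ■

COROLLARY 1. *Fix $\gamma>0$, $P$ and a gain function $G$. A regular algorithm of dense type with $E_n=O(n^{-\gamma}/G(n))$ for all $\phi\in F_\gamma$ exists if and only if (3.1) diverges.*

*Proof.* Combine Theorems 1 and 2. ■

NOTE. The criterion depends neither on $\gamma$ nor on $P$, and one algorithm serves for all of them. The gain $\ln n\,\ln\ln n$ is attainable, while $\ln n\,(\ln\ln n)^{1+\varepsilon}$ is not for any $\varepsilon>0$.

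## 4. Multidimensional Optimization and Shifts of the Objective Function

The function in Theorem 2 was built for the given algorithm. For monotone algorithms the same obstruction appears on any function satisfying condition (i) of Theorem 1, after almost any constant is added to it. Let $\Delta_n$ be the greatest length of an interval containing $x^*$ in the partition formed by the first $n$ trials.

THEOREM 3. *Let $G$ be as in Theorem 2, and consider a monotone algorithm of dense type. Let $\phi$ be continuous and satisfy condition (i) of Theorem 1 at a minimizer $x^*$. Then for almost every $c\in\mathbb R$ the minimization of $\phi+c$ gives*

$$\limsup_{n\to\infty}n^\gamma G(n)\Delta_n^\gamma=\infty.$$

*Proof.* Take $\rho_k$ from (3.6). Put $w_k=A\rho_k^\gamma$ and $\psi_k(z)=\Psi(0,2^{-k},z,z)$. The numbers $\psi_k(z)$ are positive, nonincreasing in both $k$ and $z$, and tend to zero as $k\to\infty$. We first show that for almost every $z$

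$$\psi_{k-1}(z+w_k)>\psi_k(z)\quad\text{for infinitely many }k. \tag{4.1}$$

Fix $K$ and $b$. Let $Z$ be the set of $z\le b$ for which the inequality in (4.1) fails for all $k>K$. Take $K'>K$ and $t=\psi_{K'}(b)/2$. Let $k(z)$ be the least $k$ with $\psi_k(z)\le t$. Then $k(z)>K'$ for $z\le b$.

If $z\in Z$ and $k(z)=k$, then $k(z')<k$ for every $z'\ge z+w_k$. So the set $\{z\in Z:k(z)=k\}$ has diameter at most $w_k$. The outer measure of $Z$ is thus at most $\sum_{k>K'}w_k$. Letting $K'\to\infty$ shows that $Z$ is a null set, and (4.1) follows.

Now let $z=\phi^*+c$ satisfy (4.1), and take a large $k$ for which the inequality holds. On a branch containing $x^*$, let $J$ be the first node of length at most $2^{-k}$. Then $R(J)\le\psi_k(z)$. Define $U$ and $B_1,\dots,B_P$ as in the monotone case of Theorem 2.

On $U$ we have $\phi+c\le z+w_k$. Hence a node in $B_j$ of length at least $2^{1-k}$ has characteristic at least $\psi_{k-1}(z+w_k)>R(J)$. By Lemma 1(b), $J$ is undivided after the number $n$ of trials given by (3.8). Therefore $\Delta_n>\kappa2^{-k}$, and $n^\gamma G(n)\Delta_n^\gamma$ is at least a constant multiple of $\rho_k^\gamma G(2^{k/3})$, which tends to infinity. ■

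Consider now a continuous function $\Phi$ on $[0,1]^N$ such that

$$A^{-1}\|\xi-\xi^*\|^\beta\le\Phi(\xi)-\Phi(\xi^*)\le A\|\xi-\xi^*\|^\beta \tag{4.2}$$

for some $\beta>0$. As in [7], we minimize $\phi(x)=\Phi(\xi(x))$, where $\xi(x)$ is a space-filling curve. We take the Hilbert curve and use the following standard properties (see [15]). It starts and ends at vertices of the cube, is Hölder with exponent $1/N$, and preserves measure. It maps the $2^{Nj}$ dyadic intervals of length $2^{-Nj}$ onto the $2^{Nj}$ different dyadic cubes of side $2^{-j}$.

COROLLARY 2. *Let $G$ be a gain function and let $\Phi$ satisfy (4.2).*

*(a) If (3.1) diverges, algorithm (3.2) has $E_n=O(n^{-\beta/N}/G(n))$.*

*(b) If (3.1) converges and $\xi^*=(1/3,\dots,1/3)$, then every monotone bisection algorithm of dense type has $\limsup n^{\beta/N}G(n)E_n=\infty$ on $\Phi+c$ for almost every $c$.*

*Proof.* Put $\gamma=\beta/N$ and choose $x^*$ with $\xi(x^*)=\xi^*$. The Hölder property gives condition (i) of Theorem 1.

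An interval of length $2^{-j}$ with an end at which $\phi\le\phi^*+\delta$ is mapped into the ball about $\xi^*$ of radius $(A\delta)^{1/\beta}+O(2^{-j/N})$. The preimage of this ball has measure $O(\delta^{1/\gamma}+2^{-j})$. This gives condition (ii) and proves (a).

In case (b), $\xi^*$ is at distance at least $2^{-j}/3$ from all dyadic cubes of side $2^{-j}$ except the one containing it. For large $n$, let $j$ be the least integer with $2^{-Nj}\le\Delta_n$. The dyadic interval of length $2^{-Nj}$ containing $x^*$ has no trials in its interior, and it contains neither $0$ nor $1$. So all trials are mapped into the other cubes. Thus $E_n$ is at least a constant multiple of $\Delta_n^\gamma$, and Theorem 3 applies. ■

For $N=1$ and $\beta=2$, part (b) says that these algorithms cannot attain the error $O(n^{-2}(\ln n)^{-1-\varepsilon})$ even on the parabolas $(x-1/3)^2+c$.

## 5. Convergence Rates for Arbitrary Local Rules

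Regularity cannot be omitted from Theorem 2. A small displacement of a trial from the midpoint can record the outcome of a comparison, and a later characteristic can read it. In the next construction the weights $4^\ell$ combine countably many searches, as in Levin's universal search [10].

THEOREM 4. *There is a local algorithm of dense type with the following property. For every $\gamma>0$ and every $\phi\in F_\gamma$ there is $\eta>0$ such that $E_n=O(n^{-\gamma-\eta})$ for every $P$.*

*Proof.* A *history* of length $k$ is a sequence $h=(\sigma_1,a_1,\dots,\sigma_k,a_k)$, where $\sigma_j\in\{-1,0,1\}$ and $a_j\in\{\text{left},\text{right}\}$. We assign intervals $I(h)$ to histories by induction, starting from $I(\emptyset)=[0,1]$.

For each $h$ of length $k$ and each sign $\sigma$, choose a point $s(h,\sigma)$ that divides $I(h)$ into parts of relative length at most $(1+4^{-k-1})/2$. These parts are $I(h,\sigma,\text{left})$ and $I(h,\sigma,\text{right})$. Only finitely many points are chosen for each $k$, so we can make all the chosen points distinct. The most recently chosen end of $I(h)$, together with its side, then determines $h$. Also,

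$$(3/8)^k\le|I(h)|\le2^{1-k}. \tag{5.1}$$

For $[u,v]=I(h)$ put $S=s(h,\operatorname{sign}(z'-z))$. On all other intervals let $S$ be the midpoint and $\Psi=v-u$. Thus (2.1) holds with $\kappa=3/8$. Every node has the form $I(h)$, and $h$ records the results of comparing the end values of its ancestors.

For $\ell\ge2$, call $h$ *$\ell$-admissible* if it has the following property. Whenever $a_j=\dots=a_{j+\ell-1}$, the sign $\sigma_j$ is $1$ if these steps are left, and $-1$ if they are right. In other words, an end that is kept for $\ell$ generations must have been the lower end. Put $b_\ell=(2^\ell-1)^{1/\ell}$, so that $\sqrt3\le b_\ell<2$. For $[u,v]=I(h)$ with $h$ of length $k$, define

$$1/\Psi=\min\{4^\ell b_\ell^{\,k}:\ \ell\ge2,\ h\text{ is }\ell\text{-admissible}\}.$$

The set is nonempty, since $h$ is $\ell$-admissible for $\ell>k$. We have $0<\Psi\le3^{-k/2}$, so by (5.1) the algorithm is of dense type.

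Fix $\phi$. Of the leftmost and rightmost descendants $\ell$ generations below any node, at least one is not $\ell$-admissible. The descendants of that node are not $\ell$-admissible either. Hence there are at most $2^\ell b_\ell^{\,d}$ such admissible nodes of depth $d$, and at most $3\cdot2^\ell b_\ell^{\,k}$ of depth up to $k$. Consequently

$$\operatorname{card}\{\text{nodes } I:1/R(I)\le T\}\le\sum_{\ell\ge2}3\cdot2^{-\ell}T\le2T. \tag{5.2}$$

Now let $\phi\in F_\gamma$, and let $(J_i)$ be a branch containing $x^*$. If an end of $J_i$ is also an end of $J_{i+\ell}$, its distance from $x^*$ is at most $(5/8)^\ell|J_i|$. By (2.3), it is then strictly the lower end of $J_i$, provided that $\ell$ is large enough in terms of $A$ and $\gamma$. For this $\ell$, all the $J_i$ are $\ell$-admissible. So $1/R(J_i)\le4^\ell b_\ell^{\,k}$ for $i\le k$.

Lemma 1(a) and (5.2) give $n_k=O(b_\ell^{\,k})$. For $n_{k-1}\le n<n_k$ we have $E_n\le A2^{\gamma(1-k)}$. Therefore $E_n=O(n^{-\gamma/\log_2b_\ell})$, and $\log_2b_\ell<1$. ■

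The dependence of $\eta$ on $\phi$ is unavoidable. To prove this we place the possible minimizers on a Cantor set of dimension close to one and use a mass distribution argument (see [5]).

THEOREM 5. *For every local algorithm of dense type, every $P$ and all $\gamma,\eta>0$, there is $\phi\in F_\gamma$ such that*

$$\limsup_{n\to\infty}n^{\gamma+\eta}E_n=\infty.$$

*Proof.* Choose $\ell\ge3$ so large that

$$(1-\kappa)^{\gamma\ell}\le\tfrac13,\qquad(\gamma+\eta)(1-2\theta)>\gamma,\qquad\text{where }\ \theta=\frac{2\ln\kappa}{\ell\ln(1-\kappa)}. \tag{5.3}$$

The constant $C$ and the constants implied by $\asymp$ below depend only on $\kappa$, $\gamma$ and $\ell$.

Number the steps of a path from the root by $1,2,\dots$. Call a node or a branch *basic* if all its steps with numbers $\equiv-1\pmod\ell$ go left and all those with numbers $\equiv0\pmod\ell$ go right. A *key node* is a basic node whose depth is divisible by $\ell$. Both children of a key node are basic.

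Any $\ell+1$ consecutive steps of a basic branch include both directions. Hence the limit point of a basic branch $(J_d)$ is at distance at least $\kappa^{\ell+1}|J_d|$ from the ends of $J_d$.

1\. *An auxiliary function.* We define a function $f$ together with its basic nodes, by induction on the depth. For a basic node $I$, let $c(I)$ be the sum of $|I'|^\gamma$ over those key ancestors $I'$ whose right child contains $I$. Put

$$f(0)=f(1)=3,\qquad f(s(I))=c(I)+3|I|^\gamma.$$

The point $s(I)$ depends only on values that have already been assigned. On each nonbasic child of a basic node let $f$ be linear. Every remaining point is the limit of a unique basic branch $(J_d)$, and there we put $f=\lim c(J_d)$.

By (5.3), basic nodes $I'\subset I$ satisfy

$$0\le c(I')-c(I)\le\tfrac32|I|^\gamma. \tag{5.4}$$

If $I$ is a key node and $I'$ lies in its left child, the upper bound improves to $\frac12|I|^\gamma$.

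An end $e$ of a basic node $I$ is the division point of an ancestor at most $\ell+1$ generations above $I$, unless $e\in\{0,1\}$, in which case $I$ has depth at most $\ell$. Applying (5.4) to this ancestor, or to the root, we get

$$f(e)-c(I')\asymp|I|^\gamma\quad\text{for all basic }I'\subset I. \tag{5.5}$$

It follows that

$$c(I)\le f\le c(I)+C|I|^\gamma\quad\text{on each basic node }I. \tag{5.6}$$

So $f$ is continuous at the limits of basic branches. Near every other point it is piecewise linear, and hence $f$ is continuous.

2\. *The objective function of a branch.* Let $(J_d)$ be a basic branch with limit $x^*$. Put $\phi=f$ at $x^*$, at the ends of all the $J_d$, and on those side nodes of the branch that are right children of key nodes. Call these side nodes *preserved*. On all other side nodes let $\phi$ be linear.

Let $B$ be the side node that is a child of $J_d$. Then $|x-x^*|\asymp|J_d|$ on $B$. By (5.5), $\phi-f(x^*)\asymp|J_d|^\gamma$ at the ends of $B$, and therefore on all of $B$ if $B$ is not preserved. If $B$ is preserved, then (5.6) and the improved form of (5.4) give, on $B$,

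$$f(x^*)+\tfrac12|J_d|^\gamma\le c(J_d)+|J_d|^\gamma=c(B)\le\phi\le f(x^*)+C|J_d|^\gamma .$$

Thus $\phi\in F_\gamma$, with a constant independent of the branch. The nodes $J_d$, the preserved nodes and the descendants of the latter are the same for $\phi$ as for $f$, and they have the same characteristics.

3\. *Masses.* Give the root mass $\mu=1$. If both children of a basic node are basic, share its mass between them in proportion to their lengths. Otherwise give all its mass to the basic child. A path of depth $d$ has at most $2d/\ell+2$ prescribed steps, and its last node $I$ has $|I|\le(1-\kappa)^d$. Hence, for basic $I$,

$$|I|\le\mu(I)\le\kappa^{-2d/\ell-2}|I|\le\kappa^{-2}|I|^{1-\theta}. \tag{5.7}$$

4\. *Choice of the branch.* In this step nodes and characteristics are those of $f$. Let $D$ be a basic node and let $K$ be large, with $K\ell$ exceeding the depth of $D$. Continue $D$ to a basic branch by going left at every step that is not prescribed. For $i\ge K$, let $B_i$ be the right child of the node of depth $i\ell$ on this branch. Then $|B_i|\ge\kappa^{i\ell+1}$. Put $\delta_i=e^{-i^2}$.

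Choose $t>0$ smaller than the characteristics of the finitely many nodes longer than $\delta_{K+P}$. Let $i\ge K$ be the least index for which there is a basic node $J\subset B_i$ with

$$|J|>\delta_i,\qquad R(J)\le t.$$

Such an index exists, because by (2.2) the node $J=B_i$ qualifies for large $i$. By the choice of $t$, we have $i>K+P$.

Let $\phi$ be the objective function of any basic branch through $J$. The nodes $B_{i-P},\dots,B_{i-1}$ are preserved side nodes of $J$. By Lemma 1(b), before $J$ is divided one of them, say $B_j$, has been cut into intervals with characteristics at most $t$.

By the minimality of $i$, the basic intervals among these have length at most $\delta_j\le\delta_{i-P}$. Their masses add up to $\mu(B_j)\ge\kappa^{i\ell+1}$. By (5.7), their number is at least

$$\kappa^{i\ell+3}\,\delta_{i-P}^{-(1-\theta)}\ge\delta_i^{-(1-2\theta)},$$

where the inequality holds once $K$ is large. So none of the first $n=\lceil\delta_i^{-(1-2\theta)}\rceil$ trials lies in the interior of $J$. These trials are at distance at least $\kappa^{\ell+1}\delta_i$ from $x^*$, and

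$$n^{\gamma+\eta}E_n\ge C^{-1}\delta_i^{\,\gamma-(\gamma+\eta)(1-2\theta)}. \tag{5.8}$$

By (5.3), the right-hand side tends to infinity with $i$.

Start with $D=[0,1]$ and repeat this step, each time taking the last node $J$ as $D$ and taking $K$ larger than the last index $i$. The resulting nested nodes determine one basic branch. Its objective function satisfies (5.8) for an unbounded sequence of indices $i$. ■

## 6. Conclusion

The attainable rates of local characteristical algorithms of dense type have been determined for a bounded number of processors and a minimum of order $\gamma$. For regular algorithms, a gain function $G(n)$ over scanning is attainable exactly when $\sum1/(nG(n))$ diverges. The same criterion has been obtained in the multidimensional case for monotone bisection algorithms with the Hilbert curve.

Among arbitrary local algorithms every gain function is attainable, but no fixed power $n^\eta$ is. The algorithm that achieves this uses exact coordinates as memory, so it marks the limit of the model and is not proposed for computation. All the lower bounds hold along subsequences of $n$. They show that the nearly exponential rates known for dense methods cannot be obtained with positive, vanishing characteristics that are computed once from the ends of a subinterval.
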